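# Sharp Long-Range Limits on Impact Time and Control Effort for Field-of-View Constrained Guidance in a Corridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle of constant speed $V$, whose lead angle is limited to $\alpha<\pi/2$, reaches a stationary target at range $r_0$ within time $r_0/(V\cos\alpha)$. This paper determines how much of this allowance remains when the vehicle has minimum turn radius $R$ and must stay within distance $b$ of the initial line of sight. For ideal point-mass kinematics, the latest impact time is $r_0/(Vc)$, where $c=\max\{\cos\alpha,\sqrt{(1-b/R)_+}\}$, up to an error bounded independently of range. At long range, a corridor of radius $R\sin^2\alpha$ thus retains the full allowance to leading order. No narrower corridor does so, and no planar flight in a corridor of fixed width does so. For $b\ge R\sin^2\alpha$, we also find the least control effort up to an error logarithmic in range, except within a bounded margin of the extreme impact times. One helical arc attains it when $\cos\alpha\ge1/\sqrt3$. With a wider field of view and a late impact time, two arcs of different pitch attain it. The lower bounds apply to every guidance law, and the matching flights are open-loop trajectories.

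**Keywords:** Impact time, Field-of-view constraint, Flight corridor, Bounded curvature, Lower bounds.

## 1 Introduction

A constant-speed vehicle can postpone its arrival only by lengthening its path. The seeker's field of view (FOV) limits the possible delay, and the detour takes up airspace. This paper asks how much airspace a given delay requires.

Impact-time guidance was introduced in [2]. The FOV bound was treated by backstepping in the plane in [3], and by a barrier Lyapunov function in three dimensions in [4]. Samrat, Singh and Kumar [1] gave a three-dimensional backstepping law with two heading angles as virtual inputs. They recorded the ceiling $r_0/(V\cos\alpha)$ and derived a sufficient range of impact times. They also showed by simulation that the signs of the virtual inputs select the octant in which the vehicle flies. That observation raises the question of how far such confinement can be tightened. Planar minimum-effort guidance with an FOV bound is studied in [5], without a constraint on position.

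Related ideas occur in geometry and elasticity. Chakerian [6] bounded the length of a closed curve in a ball by its total curvature. His argument differentiates the product of position and tangent, and our lower bounds use weighted versions of that product as verification functions. Bending energy in discs and balls is studied in [7]. Helices are familiar equilibria of rods lying on a cylinder [8, 9]. Here the competing curves may use the whole solid cylinder, and the comparison is global, with no small-angle approximation. To our knowledge, the sharp bounds below are new.

The contributions are as follows.

- The latest impact time in a cylindrical corridor is found up to a bounded error (Theorem 1).
- A lower bound on control effort is proved for every cylindrical corridor. Away from the two ends of the impact-time range, it is sharp up to a logarithmic error if $b\ge R\sin^2\alpha$ or $\cos\alpha\ge1/\sqrt3$ (Theorem 2).
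- The exact long-range limit for planar flights is computed and shown to be strictly worse (Proposition 1).
- A compact convex cross-section retains the ceiling to leading order exactly when it contains a disc of radius $R\sin^2\alpha$ (Proposition 2). This covers a corridor restricted to one octant.

Section 2 states the problem and Section 3 proves the results. Section 4 evaluates them for the parameters of [1], and Section 5 concludes.

## 2 Problem Formulation

Place the target at the origin, and let $\mathbf k$ be the unit vector along the initial line of sight (LOS). Write the vehicle's position as $-x\mathbf k+\mathbf y$ with $\mathbf y\perp\mathbf k$. At launch, $x=r_0$ and $\mathbf y=0$. Let $r$ be the range, $\sigma$ the angle between the velocity and the current LOS, and $\mathbf a$ the acceleration. Fix $\alpha\in(0,\pi/2)$ and $b>0$, and put $R=V^2/a_{\max}$.

**Definition 1.** An *admissible flight* has speed $V$ and Lipschitz velocity, first reaches the target at a time $t_f$, and until then satisfies
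$$\sigma\le\alpha,\qquad |\mathbf a|\le a_{\max}\ \text{a.e.},\qquad |\mathbf y|\le b .$$
Its *control effort* is $J=\int_0^{t_f}|\mathbf a|^2dt$.

**Assumption 1.** The launch lead angle satisfies $\sigma_0\le\alpha$ and $R(1-\cos\sigma_0)\le b$.

This assumption lets the vehicle turn parallel to the axis without crossing the wall. It is used only to construct flights.

**Problem 1.** Find the impact times of admissible flights, and the least effort for each, when $r_0$ is large.

Theorems are stated in physical units. Lemmas, proofs and the rest of this section use $V=R=1$ unless noted otherwise.

Write the velocity as $z\mathbf k+s\mathbf e_1$, where $s=\sqrt{1-z^2}$ and $(\mathbf e_1,\mathbf e_2,\mathbf k)$ is orthonormal. When $s=0$, any such frame will do. Decompose
$$\mathbf y=y_1\mathbf e_1+y_2\mathbf e_2,\qquad \mathbf a=a_1(z\mathbf e_1-s\mathbf k)+a_2\mathbf e_2 ,$$
and put $p=\mathbf y\cdot\dot{\mathbf y}=sy_1$. Almost everywhere,
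$$\dot x=-z,\qquad \dot z=-sa_1,\qquad \dot p=s^2+zy_1a_1+y_2a_2 .\tag{1}$$
Since $x(t_f)=0$ and $\dot r=-\cos\sigma$, we have
$$\int_0^{t_f}z\,dt=r_0,\qquad r_0\le t_f\le r_0/\cos\alpha .\tag{2}$$

The range decreases, and $x=0$ implies $r\le b$. Hence $-b\le x\le r_0$ throughout, and $x>0$ while $r>b$. In the latter case the LOS makes the angle $\arcsin(|\mathbf y|/r)$ with $\mathbf k$. It follows that, at all times,
$$|z-\cos\sigma|\le2\min\{1,b/r\}.\tag{3}$$

## 3 Main Results

Define
$$c_b=\sqrt{(1-b/R)_+},\qquad c=\max\{\cos\alpha,c_b\},\qquad F(z)=(1-z^2)^2 .$$
We first record how much room a vehicle needs in order to turn away from a wall.

**Lemma 1.** Let $\mathbf P$ be a unit-speed curve on $[t-\pi/2,t+\pi/2]$ whose velocity is 1-Lipschitz. If $\mathbf n$ is a unit vector and $\mathbf P\cdot\mathbf n\le h$ on this interval, then
$$\mathbf P(t)\cdot\mathbf n+1-\sqrt{1-(\dot{\mathbf P}(t)\cdot\mathbf n)^2}\le h .$$

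*Proof.* Reversing time if necessary, write $\dot{\mathbf P}(t)\cdot\mathbf n=\sin\gamma$ with $0\le\gamma\le\pi/2$. The angle between $\dot{\mathbf P}$ and $\mathbf n$ is 1-Lipschitz. Thus $\dot{\mathbf P}(t+\tau)\cdot\mathbf n\ge\sin(\gamma-\tau)$ for $0\le\tau\le\gamma$, and $\mathbf P\cdot\mathbf n$ increases by at least $1-\cos\gamma$. ∎

### 3.1 Derivation of Helical Flights

**Lemma 2.** There is a constant $C=C(\alpha,b)$ with the following property. Suppose that Assumption 1 holds, that $t_f\ge r_0+C$, and that
$$\frac{r_0-C}{t_f}=\omega_1\zeta_1+\omega_2\zeta_2,\qquad \zeta_i\in[c,1],\quad \omega_i\ge0,\quad\omega_1+\omega_2=1 .$$
Then some admissible flight has impact time $t_f$, ends with a straight segment, and satisfies
$$J\le \frac{t_f}{b^2}\big(\omega_1F(\zeta_1)+\omega_2F(\zeta_2)\big)+C .$$

*Proof.* Put $\beta=\arccos c$, so that $0<\beta\le\alpha$ and $\sin^2\beta\le b$. Choose $\ell>0$ with
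$$\ell^2\ge\max\Big\{4\beta\tan\beta,\ \frac{b^2}{2c(1-c)}\Big\}.$$

*Coils.* Consider motion on the wall $|\mathbf y|=b$, with the velocity at angle $\chi(t)$ to $\mathbf k$. It satisfies
$$|\mathbf a|^2=\dot\chi^2+\frac{\sin^4\chi}{b^2},\qquad \cos\sigma=\frac xr\cos\chi .\tag{4}$$
A *coil* of duration $D$ and pitch $\gamma\in[0,\beta]$ is such a motion with
$$\chi=\gamma(1-\xi^2),\qquad \xi=\frac{\ell}{\ell+\min\{t,D-t\}},\qquad 0\le t\le D .$$
It begins and ends with velocity $\mathbf k$.

Concavity of the sine gives $0\le\sin\chi/\sin\beta\le1-\xi^2\beta\cot\beta$. Also $|\dot\chi|\le2\beta\xi/\ell$. Therefore
$$|\mathbf a|^2\le 4\beta^2\xi^2/\ell^2+1-\xi^2\beta\cot\beta\le1 .$$
If the coil ends at $x\ge\ell$, then $x\ge c\ell/\xi$ along it. Concavity of the cosine then gives
$$\cos\chi\ge c+(1-c)\xi^2\ge c\Big(1+\frac{b^2}{2x^2}\Big)\ge \frac{cr}{x},$$
so $\sigma\le\alpha$ by (4).

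Since $\int\xi^2dt\le2\ell$, the coil advances at most $D\cos\gamma+2\beta\ell$ along the axis. Its effort is at most $DF(\cos\gamma)/b^2+8\beta^2/\ell$.

*Entry and exit.* At launch, turn at unit rate until the velocity is $\mathbf k$. During this turn $\dot\sigma=-1+\sin\sigma/r\le0$, provided $r\ge1$. The turn ends at $|\mathbf y|=1-\cos\sigma_0\le b$.

Two opposite circular arcs of a fixed large radius, each turning through at most $\alpha/2$, shift the path sideways by any amount in $[0,b]$. Such a shift respects the FOV bound when $x\ge b\cot(\alpha/2)$. Use one shift to reach the wall and another to return to the axis. The launch turn and the two shifts have total duration, and hence total effort, at most some $C_0(\alpha,b)$.

*Assembly.* For $\nu\in[0,1]$, fly the entry, two coils of durations $\nu\omega_it_f$ and pitches $\arccos\zeta_i$, the exit, and a straight segment to the target. Before the last segment,
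$$x\ge r_0-(r_0-C)-C_0-4\beta\ell .$$
For large $C$ this exceeds $\max\{1,\ell,b\cot(\alpha/2)\}$, so the flight is admissible.

The total duration is continuous in $\nu$. It is at most $r_0+C_0\le t_f$ at $\nu=0$, and at least $t_f$ at $\nu=1$. Some $\nu$ therefore gives exactly $t_f$. The effort bound holds once $C\ge C_0+16\beta^2/\ell$. ∎

### 3.2 Achievable Impact Time

For $b<R$, a vehicle can briefly have axial speed well below $Vc_b$, for example while crossing the axis. The next theorem shows that this brings no lasting gain.

**Theorem 1.**

(i) If $b<R$ and $r_0>\pi R$, every admissible flight satisfies
$$Vt_f\le\frac{r_0+3b}{\sqrt{1-b/R}}+\pi R .\tag{5}$$

(ii) There is a length $C=C(\alpha,b,R)$ such that, under Assumption 1, every $t_f$ with
$$r_0+C\le Vt_f\le (r_0-C)/c\tag{6}$$
is the impact time of an admissible flight.

Consequently, under Assumption 1, the supremum of the impact times is $r_0/(Vc)+O(1)$ as $r_0\to\infty$.

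*Proof.* Part (ii) is Lemma 2 with $\zeta_1=\zeta_2$. The last assertion follows from (i), (ii) and (2).

For (i), work on $I=[\pi/2,t_f-\pi/2]$. For a unit vector $\mathbf n=n_1\mathbf e_1+n_2\mathbf e_2$, Lemma 1 gives
$$\mathbf y\cdot\mathbf n\le b-1+\sqrt{z^2n_1^2+n_2^2}.\tag{7}$$
Adding the cases $\mathbf n=\pm\mathbf e_1$ yields $|z|\ge1-b>0$. Since $\int_Iz\,dt\ge r_0-\pi>0$, it follows that $z>0$ on $I$.

The square root in (7) is at most 1, and $b<1$. Hence
$$y_1n_1+y_2n_2\le b\sqrt{z^2n_1^2+n_2^2}.\tag{8}$$
By homogeneity, (8) holds for all $(n_1,n_2)$. In particular, $|y_1|\le bz$.

Set $W=p/(z+c_b)$, so that $|W|\le b$ on $I$. By (1),
$$(z+c_b)\dot W=s^2+\lambda y_1a_1+y_2a_2,\qquad \lambda=z+\frac{s^2}{z+c_b}=\frac{1+zc_b}{z+c_b}.$$
Here $0<\lambda z\le1$. Applying (8) to $(n_1,n_2)=-(\lambda a_1,a_2)$ gives $\lambda y_1a_1+y_2a_2\ge-b$. As $s^2-b=c_b^2-z^2$, we obtain
$$z+\dot W\ge c_b .$$
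Finally, $\int_Iz\,dt\le r_0+b$ because $-b\le x\le r_0$. Integration over $I$ gives $c_b(t_f-\pi)\le r_0+3b$. ∎

**Remark 1.** Fix a ratio $\Lambda=Vt_f/r_0\in(1,\sec\alpha)$ and launch along the LOS. By Theorem 1, the infimum of the corridor radii that permit this impact time tends to $R(1-\Lambda^{-2})$ as $r_0\to\infty$. A delay proportional to range therefore needs less than one turn radius of clearance around the LOS.

### 3.3 Analysis of the Control Effort

By (4), a helix on the wall with axial speed $z$ spends effort at the rate $F(z)/b^2$. On $[0,1]$, the function $F$ is convex only for $z\ge1/\sqrt3$. Define
$$z_*=\begin{cases}\cos\alpha,&\cos\alpha\ge1/\sqrt3,\\[2pt] \tfrac13\big(\sqrt{6-2\cos^2\alpha}-\cos\alpha\big),&\cos\alpha<1/\sqrt3 .\end{cases}$$
Let $\Phi$ equal $F$ on $[z_*,1]$, and let it be the chord of $F$ on $[\cos\alpha,z_*]$. This is the convex envelope of $F$ on $[\cos\alpha,1]$.

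**Theorem 2.** Put $\bar z=r_0/(Vt_f)$.

(i) If $r_0>b$, then for any value of $a_{\max}$ every admissible flight satisfies
$$J\ge\frac{V^4t_f}{b^2}\,\Phi(\bar z)-\frac{44V^3}{b\cos\alpha}\Big(1+\ln\frac{r_0}b\Big).\tag{9}$$

(ii) Suppose that Assumption 1 holds, and that $b\ge R\sin^2\alpha$ or $c\ge z_*$. The condition $c\ge z_*$ is automatic when $\cos\alpha\ge1/\sqrt3$. Then every $t_f$ in (6) is attained by an admissible flight with
$$J\le\frac{V^4t_f}{b^2}\,\Phi(\bar z)+C',$$
where $C'$ is independent of $r_0$ and $t_f$.

The proof rests on the following pointwise inequality. Here lengths are measured in units of the corridor radius, and no acceleration bound is used.

**Lemma 3.** Let $\zeta\in[1/\sqrt3,1)$, let $m=\sqrt{2(1-\zeta^2)}$, and let $L$ be the tangent line to $F$ at $\zeta$. There is a function $W$ of position and velocity, with $|W|\le6$, such that along every unit-speed motion with Lipschitz velocity and $|\mathbf y|<1$,
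$$|\mathbf a|^2+\dot W\ge L(z)-16\,(m-\zeta-z)_+\quad\text{a.e.}\tag{10}$$

*Proof.* Define the constants
$$M=\zeta+\frac m2,\qquad\kappa=\sqrt{m/M},\qquad\mu=\frac{\kappa}{1+\kappa}.$$
Since $m\le2\zeta$, we have $0<\kappa\le1$ and
$$M^2-1=Mm-\tfrac34m^2\ge\tfrac14Mm .\tag{11}$$
Define the state functions
$$A=m(M-z),\qquad B=Az+ms^2,\qquad\delta=\sqrt{1-|\mathbf y|^2},\qquad q=1-\mu\delta,$$
and put $W=2Aqp$. From $m\le2/\sqrt3$ and $1<M\le\sqrt{3/2}$ we get $0<A<3$, so $|W|\le6$.

By (1) and $\dot q=\mu p/\delta$,
$$\dot W=2qAs^2+2q(By_1a_1+Ay_2a_2)+2\mu As^2y_1^2/\delta .$$
Completing the squares in $a_1$ and $a_2$ gives
$$|\mathbf a|^2+\dot W\ge\Big[2qAs^2-q^2A^2(1-\delta^2)\Big]+y_1^2\Big[\frac{2\mu As^2}{\delta}-q^2(B^2-A^2)\Big].\tag{12}$$

*The second bracket is nonnegative.* Put $u=M-z>0$. Then
$$B-A=m(1-z)(1+z-u),\qquad B+A=m(1+z)(1-z+u).$$
Multiplying these and using the arithmetic–geometric mean inequality,
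$$B^2-A^2=mAs^2\Big(4M-4u-\frac{M^2-1}{u}\Big)\le\frac{4m\,As^2}{M+\sqrt{M^2-1}} .$$
By (11), and because $16(1+\kappa)^2\le27(2+\kappa)$ for $0<\kappa\le1$,
$$B^2-A^2\le\frac{8\kappa^2}{2+\kappa}As^2\le\frac{27}2\mu^2As^2 .$$
The second bracket is therefore at least
$$\frac{2\mu As^2}{\delta}\Big(1-\frac{27}4\,\mu\delta\,(1-\mu\delta)^2\Big).$$
This is nonnegative, since $\tau(1-\tau)^2\le4/27$ on $[0,1]$.

*The first bracket.* Put $\varepsilon=z-\zeta$ and $w=z+\zeta-m$. Direct expansion gives
$$A-s^2=\varepsilon w,\qquad F(z)-L(z)=\varepsilon^2w(w+2m).\tag{13}$$
Hence $2As^2-A^2-L(z)=2mw\varepsilon^2$. The first bracket of (12), minus $L(z)$, thus equals
$$Q=2mw\varepsilon^2+2\mu w\varepsilon A\delta+(q^2-\mu^2)A^2\delta^2 .$$
Since $q\ge1-\mu=\mu/\kappa$, we have $q^2-\mu^2\ge\mu^2(M-m)/m\ge0$. There are three cases.

- If $w\ge0$ and $\varepsilon\ge0$, every term of $Q$ is nonnegative.
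- If $w\ge0$ and $\varepsilon<0$, then $w<2\zeta-m=2(M-m)$. Thus $q^2-\mu^2\ge\mu^2w/(2m)$, and $Q\ge2mw\big(\varepsilon+\mu A\delta/(2m)\big)^2\ge0$.
- If $w<0$, the bounds $m\le2/\sqrt3$, $|\varepsilon|\le2$, $\mu\le1/2$ and $A<3$ give $Q\ge16w$.

This proves (10). ∎

*Proof of Theorem 2.* (i) By (2), $\bar z\in[\cos\alpha,1]$. The case $\bar z=1$ is trivial. Otherwise take $\zeta=\max\{\bar z,z_*\}\in[1/\sqrt3,1)$.

The quantity $m-\zeta$ decreases with $\zeta$, and it equals $1/\sqrt3$ at $\zeta=1/\sqrt3$. When $\cos\alpha<1/\sqrt3$, it equals $\cos\alpha$ at $\zeta=z_*$. In that case (13) shows that the tangent at $z_*$ is the chord defining $\Phi$. In all cases, therefore,
$$m-\zeta\le\cos\alpha,\qquad L(\bar z)=\Phi(\bar z).$$

Take any $b'\in(b,r_0)$ as the unit of length, so that $|\mathbf y|<1$. By (3) and $\dot r\le-\cos\alpha$,
$$\int_0^{t_f}(\cos\alpha-z)_+\,dt\le\frac2{\cos\alpha}\int_0^{r_0}\min\{1,1/r\}\,dr=\frac{2(1+\ln r_0)}{\cos\alpha}.$$
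Since $L$ is affine, (2) gives $\int L(z)\,dt=t_f\Phi(\bar z)$. Integrating (10) now yields
$$J\ge t_f\Phi(\bar z)-12-\frac{32(1+\ln r_0)}{\cos\alpha}.$$
Restoring units and letting $b'\downarrow b$ proves (9).

(ii) Return to $V=R=1$, and put $z'=(r_0-C)/t_f\in[c,1]$. If $z'\ge z_*$, apply Lemma 2 with $\zeta_1=\zeta_2=z'$. Otherwise the hypothesis forces $c=\cos\alpha$, and we apply Lemma 2 with $\zeta_1=\cos\alpha$ and $\zeta_2=z_*$. Either way, $J\le t_f\Phi(z')/b^2+C$. The claim follows because $\Phi$ is Lipschitz and $t_f|z'-\bar z|=C$. ∎

**Remark 2.** By (13), $\Phi<F$ on $(\cos\alpha,z_*)$. This interval is nonempty exactly when $\alpha>\arccos(1/\sqrt3)\approx54.7^\circ$. For $b\ge R\sin^2\alpha$ and fixed $\bar z$ in this interval, two coils of different pitch save effort proportional to $r_0$ over a single coil.

### 3.4 Choice of Cross-Section

We next consider planar flights. The plane of such a flight contains the initial LOS, so the cross-section is a segment. Define
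$$\gamma=\arccos\max\Big\{\cos\alpha,1-\frac bR\Big\},\qquad d=\frac{b/R-1+\cos\gamma}{\sin\gamma},\qquad c_P=\frac{\sin\gamma+d\cos\gamma}{\gamma+d}.$$

**Proposition 1.** Under Assumption 1, the supremum of the impact times of planar admissible flights is $(1+o(1))\,r_0/(Vc_P)$ as $r_0\to\infty$. Moreover, $c_P>c$ for every $b>0$.

*Proof.* Let $y$ be the signed offset and $\chi$ the signed heading from $\mathbf k$. Then $\dot y=\sin\chi$ and $|\dot\chi|\le1$.

For the upper bound, fix $\alpha'\in(\alpha,\pi/2)$ and compute $\gamma,d,c_P$ with $\alpha'$ in place of $\alpha$. Outside initial and final intervals of bounded duration, we have $|\chi|\le\alpha'$ and Lemma 1 applies. It gives
$$|y|\le Y(\chi):=b-1+\cos\chi ,$$
and hence $|\chi|\le\gamma$.

Put $g=(\sin\chi-c_P\chi)/Y$. This function is smooth on $[-\gamma,\gamma]$: if $Y(\pm\gamma)=0$, these zeros are simple and the numerator also vanishes there. The even function $N=Y^2g'$ satisfies
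$$N(\gamma)=0,\qquad N'=(1-b)\sin\chi-c_P\chi\cos\chi .$$
We claim that $N'\le0$ on $[0,\gamma]$. This is clear for $b\ge1$. For $b<1$, the inequality $1/\gamma\le\tan\gamma+\cot\gamma$ gives
$$(1-b)\frac{\tan\chi}{\chi}\le(1-b)\frac{\tan\gamma}{\gamma}=\frac{\sin\gamma}\gamma(1-d\tan\gamma)\le\frac{\sin\gamma}{\gamma}\cdot\frac{1+d\cot\gamma}{1+d/\gamma}=c_P .$$
Thus $g'\ge0$, and
$$\frac{d}{dt}(yg)\ge g\sin\chi-Yg'=-(Yg)'=c_P-z .$$
Integration gives $c_Pt_f\le r_0+O(1)$. Now let $r_0\to\infty$ and then $\alpha'\downarrow\alpha$.

For attainment, compute $\gamma,d,c_P$ with some $\alpha'<\alpha$. Alternate unit-radius arcs of angle $2\gamma$ with segments of length $2d$, centred on the axis and having headings $\pm\gamma$. This weave has amplitude $b$ and mean axial speed $c_P$. It respects the FOV bound for $x\ge b\cot(\alpha-\alpha')$. Attach the entry and exit of Lemma 2 at points where it touches the wall, and let $\alpha'\uparrow\alpha$.

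Finally, $c_P>\cos\gamma\ge\cos\alpha$. For $b<1$, put $\gamma_b=\arccos(1-b)$. The limit just proved shows that $c_P$ is nonincreasing in $\alpha$. Therefore
$$c_P\ge\frac{\sin\gamma_b}{\gamma_b}>\sqrt{\cos\gamma_b}=c_b ,$$
where we used $\sin\tau\tan\tau>\tau^2$ on $(0,\pi/2)$. ∎

Now replace $|\mathbf y|\le b$ by $\mathbf y\in K$, where $K$ is a compact convex set containing $0$. Let $T_K(r_0)$ be the supremum of the impact times for launch along the LOS. The necessity argument below is in the spirit of the Pestov–Ionin inscribed disc theorem [10].

**Proposition 2.** If $K$ contains a disc of radius $R\sin^2\alpha$, then $VT_K/r_0\to\sec\alpha$ as $r_0\to\infty$. Otherwise, $\limsup VT_K/r_0<\sec\alpha$.

*Proof.* Put $\varrho=\sin^2\alpha$. Suppose that $K$ contains such a disc. Fly a coil of pitch $\gamma\in(\alpha/2,\alpha)$ over its boundary, entering and leaving by shifts along segments in $K$. The acceleration estimate of Lemma 2 is unchanged. The FOV bound holds whenever $x$ exceeds a constant, because the LOS is then within $\alpha-\gamma$ of $\mathbf k$. Hence $T_K\ge r_0\sec\gamma-O(1)$, and we let $\gamma\uparrow\alpha$.

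Conversely, suppose that $t_f/r_0\to\sec\alpha$ along a sequence of flights with $r_0\to\infty$. Then
$$\int_0^{t_f}(\cos\sigma-\cos\alpha)\,dt=r_0-t_f\cos\alpha=o(r_0),$$
and the integrand is nonnegative. Applying (3) in a cylinder containing the corridor gives $\int_0^{r_0/2}|z-\cos\alpha|\,dt=o(r_0)$. So there are time windows, with lengths tending to infinity, on which this last integral tends to zero.

By the Arzelà–Ascoli theorem, a subsequence of these windows yields a limiting motion on all of $\mathbb R$ with $\mathbf y\in K$ and $z\equiv\cos\alpha$. Its projection $\mathbf y$ has speed $\sin\alpha$ and curvature at most $1/\varrho$.

Let $\mathbf n_\theta$ be the unit vector at polar angle $\theta$, and put $h(\theta)=\sup_t\mathbf y(t)\cdot\mathbf n_\theta$. Lemma 1, rescaled and applied to the projection, gives
$$\mathbf y\cdot\mathbf n_\theta+\varrho\,(1-|\mathbf e_2\cdot\mathbf n_\theta|)\le h(\theta).\tag{14}$$
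Choose times along which $\mathbf y\cdot\mathbf n_\theta\to h(\theta)$. By (14), $|\mathbf e_2\cdot\mathbf n_\theta|\to1$ along them. For $0<\eta<\pi/2$, add (14) at the angles $\theta\pm\eta$ and pass to the limit. With $f=h-\varrho$, the result is
$$f(\theta+\eta)+f(\theta-\eta)\ge2f(\theta)\cos\eta .$$

Thus $f''+f\ge0$ in distributions. A continuous $2\pi$-periodic function with this property is the support function of a nonempty compact convex set. Since $f+\varrho$ is at most the support function of $K$, each point of that set is the centre of a disc of radius $\varrho$ in $K$. ∎

**Remark 3.** Restricting the cylinder to one octant of the initial LOS frame, as in [1], gives a quarter disc of inradius $b/(1+\sqrt2)$. The ceiling is then retained to leading order exactly when $b\ge(1+\sqrt2)R\sin^2\alpha$.

## 4 Performance Study

This section evaluates the formulas above and involves no simulation. Following [1], take $V=250$ m/s and $\alpha=60^\circ$. We impose $10g$ on the acceleration norm, whereas [1] imposes it on each component. This gives $R\approx637$ m.

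**Table 1.** Long-range limit of the largest ratio $Vt_f/r_0$.

| $b/R$ | Planar flights, $1/c_P$ | All flights, $1/c$ | Ceiling, $\sec\alpha$ |
|---|---|---|---|
| 0.25 | 1.093 | 1.155 | 2 |
| 0.50 | 1.209 | 1.414 | 2 |
| 0.75 | 1.322 | 2 | 2 |
| 1.00 | 1.407 | 2 | 2 |

The critical radius is about 478 m for the cylinder and about 1154 m within one octant. Here $z_*\approx0.615$. For $b\ge0.75R$ and ratios between about 1.626 and 2, the asymptotically least effort is therefore attained by two coils, of pitches $60^\circ$ and about $52^\circ$.

The bound (5) is also informative at finite range. For the range $r_0=10\sqrt2$ km used in [1], the ceiling is 113.1 s. In a corridor of radius 200 m, (5) lowers it to 79.2 s for every guidance law. The constants in (6) and (9) have not been optimized, and those statements are intended for longer ranges.

## 5 Conclusion

For constant speed, a stationary target and an ideal autopilot, helical flight gives the latest impact time in a cylindrical corridor up to a bounded error. At long range, the corridor can be narrowed to radius $R\sin^2\alpha$ with no leading-order loss of impact time, and no further. In corridors at least this wide, the leading-order least effort is given by the convex envelope of the effort of helices.

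Two questions remain open. When $\cos\alpha<c<z_*$ and $\bar z<z_*$, we have only the lower bound (9) on effort. Also, the matching flights are planned at launch, and their realization by feedback with autopilot lag has not been studied.
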